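\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sat}{\operatorname{sat}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\LARGE \bf A converse theorem for set input-to-state stability of static feedback loops under small time-varying input delays and actuator errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Known results on the robustness of set input-to-state stability (ISS) to small input delays start from a smooth Lyapunov function for the delay-free loop. We prove a converse for compact sets. Suppose that some static feedback, however discontinuous, achieves semiglobal practical set ISS under small actuator errors and small input delays that may vary arbitrarily fast. Then the plant has a smooth ISS control Lyapunov function. We assume that small input changes can slightly displace the end points of any trajectory. This holds for every plant with additive errors, for fully actuated mechanical systems and for the nonholonomic integrator. If the plant is also input-affine with a convex input set, the feedback can be replaced by one that is smooth outside the target set, with an arbitrarily small relative increase of the gain. Examples show that neither delays alone nor disturbances alone force a smooth control Lyapunov function.
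\end{abstract}

\section{Introduction}
Every feedback loop acts on information that is slightly out of date. When the loop is closed over a network, the age of this information changes from one packet to the next, and packets may overtake each other. The usual model is an unknown input delay that is bounded in size but not in rate \cite{fridman}. One would like a stabilizing feedback to tolerate such a delay when the bound is small.

Input-to-state stability (ISS) \cite{sontag89} gives this wish a precise form when disturbances are present. Teel \cite{teel} showed that ISS of an equilibrium survives small input delays with the same gain, up to an offset and a restriction. Delays combined with sampling are treated in \cite{mazenc}, and multistable systems in \cite{efimov}. Sinha, Mor\u{a}rescu and Srikant \cite{sinha} carried Teel's theorem over to compact invariant sets. These results all start from a smooth Lyapunov function for the loop without delay.

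Many stabilization problems admit no such function. The cause may lie in the plant \cite{brockett,artstein} or in the target set \cite{wilson}. Without delay, the remedy is discontinuous feedback. It stabilizes every asymptotically controllable system \cite{clss}, tolerates small additive disturbances \cite{clss,ancona}, and gives ISS with respect to actuator errors for input-affine plants \cite{mrs}. It is therefore natural to ask whether discontinuous feedback can deliver the conclusion of \cite{teel,sinha} when their hypothesis fails.

For measurement noise the corresponding question was settled by Ledyaev and Sontag \cite{ls}: a robust static feedback exists exactly when a smooth control Lyapunov function exists. A small delay is a small measurement error, but of a very special kind. Noise can present the controller with any nearby state, whereas a delay can only present states that the trajectory has already visited. The argument of \cite{ls} therefore does not apply (see Example 4). Delay effects have been analyzed for particular discontinuous laws, recently in \cite{clark}. We know of no earlier characterization of the plants and sets for which a delay-robust feedback exists.

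Our contributions are the following. They concern static feedback, compact sets, and delays with no bound on their rate. The first three use a steering property of the plant (Assumption \ref{as}).
\begin{enumerate}
\item We show that a feedback achieving semiglobal practical set ISS under small delays and small actuator errors exists if and only if a smooth ISS control Lyapunov function exists (Theorem \ref{th:main}).
\item For input-affine plants with a convex input set, we show that such a feedback can be made smooth outside the target set, with the gain multiplied by any prescribed factor greater than one (Theorem \ref{th:gain}).
\item Both results rest on a simulation theorem that involves no stability hypothesis. To every feedback $k$ corresponds a map $\kappa$ whose trajectories under sufficiently small measurement noise are shadowed by delayed trajectories of $k$ with small actuator errors (Theorem \ref{th:sim}).
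\item We exhibit a stabilization problem that is solvable under delays alone and under disturbances alone, but not under both.
\end{enumerate}

Section \ref{prelim} fixes the setting. Section \ref{mainres} contains the theorems, their proofs and a comparison with earlier work. Examples follow in Section \ref{examples}, and open questions in Section \ref{conclusion}.

\section{Preliminaries}\label{prelim}
We use the comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$. The open ball is $B(z,r)$, the convex hull is $\co$, and $\|\cdot\|$ is the essential supremum norm. A \emph{step function} is constant on each of finitely many intervals $[t',t'')$. Throughout, $A\subset\R^n$ is nonempty and compact, $|x|_A$ is the distance from $x$ to $A$, and $\Omega=\R^n\setminus A$.

\subsection{Systems without time delay}
The plant is
\begin{equation}\label{plant}
\dot x=f(x,u,w),
\end{equation}
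where $f:\R^n\times\R^m\times\R^{n_w}\to\R^n$ is locally Lipschitz and $w$ is a disturbance. A \emph{trajectory} is a triple $(x,u,w)$ that solves (\ref{plant}) on a compact interval, with $u$ and $w$ bounded and measurable. It is \emph{bounded by $R$} if $\|x\|,\|u\|,\|w\|\le R$.

We fix a nonempty closed set $U\subset\R^m$. A \emph{feedback} is a locally bounded Borel map $k:\R^n\to U$. The input of a trajectory need not lie in $U$, since it includes actuator errors.

\begin{defn}[Smooth ISS-CLF]\label{def:clf}
A function $V\in C^\infty(\R^n)$ is a smooth ISS control Lyapunov function (ISS-CLF) for $A$ if there are a feedback $k$ and $\alpha_1,\alpha_2,\alpha_3,\chi\in\mathcal K_\infty$ such that
\begin{equation}\label{sandwich}
\alpha_1(|x|_A)\le V(x)\le\alpha_2(|x|_A)
\end{equation}
for all $x$ and, whenever $|x|_A\ge\chi(|w|)$,
\begin{equation}\label{decrease}
\nabla V(x)f(x,k(x),w)\le-\alpha_3(|x|_A).
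\end{equation}
\end{defn}

This is the stabilizability hypothesis of \cite[Theorem 4]{sinha}, except that $k$ may be discontinuous. We need two known results. The first is the relaxation theorem, combined with the density of step functions.

\begin{prop}[\cite{aubin}]\label{relax}
Let $Z\subset\R^m\times\R^{n_w}$ be compact and let $y$ solve $\dot y\in\co f(y,Z)$ on $[t_0,t_1]$. For each $\eta>0$, every point sufficiently close to $y(t_0)$ is the initial point of a trajectory with $\|x-y\|\le\eta$ in which $(u,w)$ is a $Z$-valued step function.
\end{prop}

\begin{prop}[\cite{tp}, see also \cite{cls}]\label{converse}
Let $F$ be an upper semicontinuous set-valued map on $\R^n$ with nonempty compact convex values. Suppose that, for some $\beta\in\mathcal{KL}$, all solutions of $\dot y\in F(y)$ satisfy $|y(t)|_A\le\beta(|y(0)|_A,t)$. Then there is $V\in C^\infty(\R^n)$ that satisfies (\ref{sandwich}) for some $\alpha_1,\alpha_2\in\mathcal K_\infty$, and $\nabla V(y)\zeta\le-V(y)$ for all $y$ and all $\zeta\in F(y)$.
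\end{prop}

We also use the standard fact that uniform global stability and uniform global attractivity together yield a $\mathcal{KL}$ estimate. Our structural assumption is the following.

\begin{assum}[Steering]\label{as}
For all $R,\epsilon,a>0$ there is $\rho=\rho(R,\epsilon,a)>0$ with this property. Let $(x,u,w)$ be a trajectory on $[0,a]$ bounded by $R$, and let $p\in B(x(0),\rho)$ and $q\in B(x(a),\rho)$. Then there is a trajectory $(x',u',w)$ on $[0,a]$ from $p$ to $q$ with $\|x'-x\|\le\epsilon$ and $\|u'-u\|\le\epsilon$.
\end{assum}

Two broad classes satisfy it. A third case is given in Example 1.
\begin{itemize}
\item \emph{Any plant with additive errors.} Take $f=f_0(x,u_1,w)+u_2$ and $U=U_0\times\{0\}$. The controller cannot use $u_2$, which carries only the error. Add to $x$ the affine function of time that matches the new end points, and solve for $u_2'$.
\item \emph{Fully actuated plants of any order.} These are the systems $q^{(\nu)}=F(x,w)+G(x,w)u$, with $x=(q,\dots,q^{(\nu-1)})$ and $G$ of full row rank everywhere. Add to $q$ the Hermite polynomial that matches the new end points, and correct $u$ using the pseudoinverse of $G$.
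\end{itemize}

\subsection{Systems with time delay}
With an input delay $\tau$ and an actuator error $d$, the closed loop is
\begin{equation}\label{loop}
\dot x(t)=f\big(x(t),\,k(x(t-\tau(t)))+d(t),\,w(t)\big).
\end{equation}
A \emph{$\delta$-solution} is a solution of (\ref{loop}) with a continuous initial history on $[-\delta,0]$, where $d$ is measurable, $\tau$ is piecewise continuous, and
\[
0<\inf\tau\le\sup\tau\le\delta,\qquad \|d\|\le\delta .
\]
Since $\inf\tau>0$, the method of steps gives a unique maximal solution for every feedback. No generalized notion of solution is involved. We write $\|x_0\|_A=\max_{-\delta\le s\le0}|x(s)|_A$.

\begin{defn}[Delay-robust feedback]\label{def:rob}
A feedback $k$ is delay-robust with gain $\gamma\in\mathcal K_\infty$ if there is $\beta\in\mathcal{KL}$ with this property. For every offset $\mu>0$ and restriction $\Delta>0$ there is $\delta>0$ such that each maximal $\delta$-solution with $\|x_0\|_A\le\Delta$ and $\|w\|\le\Delta$ exists for all $t\ge0$ and satisfies
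\begin{equation}\label{iss}
|x(t)|_A\le\max\{\beta(\|x_0\|_A,t),\gamma(\|w\|)\}+\mu .
\end{equation}
\end{defn}

Any smaller $\delta$ then works as well. The definition is modelled on the conclusion of \cite[Theorem 4]{sinha}, with varying delays and small actuator errors added. If $w$ already contains an actuator error, then $d$ can be absorbed into $w$, and it suffices to test $d=0$.

\section{Main Results}\label{mainres}

\subsection{Simulation of measurement noise by delays}
In this subsection Assumption \ref{as} holds and $k$ is an arbitrary feedback. Once a trajectory has passed through a point $p$, a varying delay can replay the value $k(p)$ for a short while. The difficulty is to collect the desired values before they are needed, because small actuator errors cannot in general stop the state or turn it around.

\begin{lemma}\label{join}
Let $C\subset\R^m$ be finite, let $\xi$ solve $\dot\xi\in\co f(\xi,C,0)$ on $[0,a]$, and let $\epsilon>0$. Any two points sufficiently close to $\xi(0)$ and $\xi(a)$, respectively, are joined by a trajectory $(x,u,0)$ on $[0,a]$ such that $\|x-\xi\|\le\epsilon$ and $u$ is within $\epsilon$ of a $C$-valued step function.
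\end{lemma}
\begin{proof}
Let $R=1+\|\xi\|+\max_{v\in C}|v|$ and $\rho=\rho(R,\epsilon/2,a)$. Approximate $\xi$ to within $\min\{1,\epsilon/2,\rho/2\}$ by Proposition \ref{relax}, and apply Assumption \ref{as} to the approximation.
\end{proof}

Let $v\in\R^m$. A trajectory $(\xi,u,0)$ on $[0,b]$ is an \emph{$\epsilon$-arc with seed $v$} if $[0,b)$ splits into finitely many intervals $[t',t'')$, on each of which one of the following holds almost everywhere:
\begin{itemize}
\item $|u-v|\le\epsilon$, or
\item $|u-k(\xi(\sigma))|\le\epsilon$ for some fixed $\sigma\in[0,t')$.
\end{itemize}
The arc \emph{records} $\omega\in\R^m$ if $|k(\xi(\sigma))-\omega|\le\epsilon$ for some $\sigma\in[0,b)$.

The next lemma is the central step. Each point $z$ has a control value that can be collected on the way to $z$, whichever value is available at the start.

\begin{lemma}\label{capture}
For each $z\in\R^n$ there is $\kappa(z)\in\overline{k(B(z,1))}$ with this property. For all $\epsilon,\eta>0$ and $v\in\R^m$ there are $b\in(0,\eta)$ and $\rho>0$ such that every point of $B(z,\rho)$ is the end point of an $\epsilon$-arc with seed $v$ that has duration $b$, lies in $B(z,\eta)$ and records $\kappa(z)$.
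\end{lemma}
\begin{proof}
It suffices to find, for each $\epsilon$, a value $\omega_\epsilon\in k(B(z,1))$ that has the property for this $\epsilon$ and all $\eta,v$. Any cluster point of $\omega_\epsilon$ as $\epsilon\to0$ then serves as $\kappa(z)$.

Choose a finite set of \emph{labels} $\mathcal N\subset k(B(z,1))$ and a map $c:B(z,1)\to\mathcal N$ with $|c-k|\le\epsilon/2$. Let $D_\ell$ be the closure of $c^{-1}(\ell)$. For nonempty $C\subset\mathcal N$, let $\Sigma(C)$ be the simplex of probability vectors supported in $C$. For $\lambda\in\Sigma(\mathcal N)$, let $\varphi(t,\lambda)$ be the point from which the solution of
\begin{equation}\label{mix}
\dot\xi=\textstyle\sum_{\ell}\lambda_\ell f(\xi,\ell,0)
\end{equation}
reaches $z$ in time $t$. The map $\varphi$ is defined and continuous for small $t$, and tends to $z$ uniformly in $\lambda$ as $t\to0$.

Let $\Gamma(C)$ be the set of labels $\ell$ such that $D_\ell$ meets $\varphi(t,\Sigma(C))$ for arbitrarily small $t>0$. The map $\Gamma$ preserves inclusion, and $\Gamma(\mathcal N)\subset\mathcal N$. Let $C^*$ be minimal among the nonempty sets $C$ with $\Gamma(C)\subset C$. It depends on neither $v$ nor $\eta$.

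Now fix $v$ and $\eta\le1$. Call $C$ \emph{collected} if there are $b\in(0,\eta)$ and $\rho>0$ such that every point of $B(z,\rho)$ is the end point of an $\epsilon$-arc $\xi:[0,b]\to B(z,\eta)$ with seed $v$ and $C\subset c(\xi([0,b)))$. We show that $C^*$ is collected, so that any of its elements can be taken as $\omega_\epsilon$. Below, Lemma \ref{join} is always used with a tolerance that is at most $\epsilon/2$ and small enough to keep the trajectory in $B(z,\eta)$.

\emph{Step 1: some nonempty subset of $C^*$ is collected.}
Choose $t\in(0,\eta/2)$ so small that $\varphi([0,t],\Sigma(\mathcal N))\subset B(z,\eta)$ and the compact set $\varphi(t,\Sigma(C^*))$ meets no $D_\ell$ with $\ell\notin C^*$. This is possible because $\Gamma(C^*)\subset C^*$ and $\mathcal N$ is finite.

Let $\nu$ be the cardinality of $C^*$ and let $M=\nu^2$. For $0\le i\le M$ and $\lambda\in\Sigma(C^*)$, let $p_i(\lambda)$ be the point from which the solution of $\dot\xi=f(\xi,v,0)$ reaches $\varphi(t,\lambda)$ in time $ih$. We take $h>0$ so small that $Mh<\eta/2$ and all these solutions stay in $B(z,\eta)$ and avoid every $D_\ell$ with $\ell\notin C^*$.

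Let $P(\lambda)$ be the set of labels $\ell$ such that $p_i(\lambda)\in D_\ell$ for at least $\nu$ indices $i\in\{1,\dots,M\}$. Then $P(\lambda)\subset C^*$, and $P(\lambda)$ is nonempty by the pigeonhole principle. Each set $\{\lambda:\ell\in P(\lambda)\}$ is closed. Hence $\lambda\mapsto\Sigma(P(\lambda))$ has a closed graph and nonempty convex values in $\Sigma(C^*)$. By Kakutani's theorem there is $\lambda^*$ whose support $C$ is contained in $P(\lambda^*)$.

Since $C$ has at most $\nu$ elements, we can choose \emph{distinct} indices $i(\ell)\ge1$, $\ell\in C$, with $p_{i(\ell)}(\lambda^*)\in D_\ell$. So there are points $p_i'$, arbitrarily close to $p_i(\lambda^*)$, with $c(p'_{i(\ell)})=\ell$ for all $\ell\in C$. Join $p_M',\dots,p_0'$ in this order by Lemma \ref{join} with the set $\{v\}$. Then apply Lemma \ref{join} to (\ref{mix}) with $\lambda=\lambda^*$, to join $p_0'$ to any point near $z$.

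On this last piece the input is within $\epsilon/2$ of a step function with values $\ell\in C$. Each such $\ell$ is within $\epsilon/2$ of $k(p'_{i(\ell)})$, and $p'_{i(\ell)}$ was visited strictly before the piece began. The concatenation is thus an $\epsilon$-arc of duration $Mh+t<\eta$, and $C$ is collected.

\emph{Step 2: a nonempty collected set $C\subsetneq C^*$ can be enlarged within $C^*$.}
Let $b,\rho$ correspond to $C$. By minimality there is $\ell\in\Gamma(C)\setminus C$, and $\ell\in\Gamma(C^*)\subset C^*$. Choose $t\in(0,\eta-b)$ and $\lambda\in\Sigma(C)$ with
\[
\varphi(t,\lambda)\in D_\ell,\qquad \varphi([0,t],\lambda)\subset B(z,\min\{\rho,\eta\}).
\]
Pick $p\in B(z,\rho)$ with $c(p)=\ell$, so close to $\varphi(t,\lambda)$ that Lemma \ref{join} applies to (\ref{mix}) with the set $C$. Follow an arc that collects $C$ and ends at $p$. Then continue by Lemma \ref{join} to any point near $z$. The continuation uses only labels in $C$, so $C\cup\{\ell\}$ is collected.

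Finitely many repetitions of Step 2 finish the proof.
\end{proof}

Several values may be needed at almost the same time, and the arcs that collect them must not overlap. We use the classical earliest-finish rule of interval scheduling.

\begin{lemma}\label{schedule}
Consider finitely many families, each made of $Q$ pairwise disjoint nonempty intervals $[a,b)$. Suppose that each family overlaps fewer than $Q$ other families. Then one interval can be chosen from each family so that the chosen intervals are pairwise disjoint.
\end{lemma}
\begin{proof}
Choose a remaining interval whose right end point $b$ is smallest. Discard its family and all intervals that meet it, and repeat. A remaining interval that meets the chosen one contains all points just to the left of $b$. So any other family loses at most one interval in this step, and only if it overlaps the family just served. No family runs out of intervals before it is served.
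\end{proof}

\begin{theo}\label{th:sim}
Let Assumption \ref{as} hold, let $k$ be a feedback, and let $\kappa$ be given by Lemma \ref{capture}. For all $R,\delta>0$ there is a function $r:\R^n\to(0,1]$ with this property. Let $(y,u,w)$ be a trajectory on any interval $[0,T]$, with $\|y\|,\|w\|\le R$, such that
\begin{equation}\label{noise}
u(t)=\kappa(z(t)),\qquad |y(t)-z(t)|\le r(z(t))
\end{equation}
on $[0,T)$ for some step function $z$. Then (\ref{loop}) has a $\delta$-solution $x$, with a disturbance $w'$ satisfying $\|w'\|\le\|w\|$, such that
\[
|x(t)-y(\max\{t,0\})|\le\delta,\qquad -\delta\le t\le T .
\]
\end{theo}
\begin{proof}
Let $\epsilon=\min\{\delta,1\}/3$. Let $R'\ge R+1$ bound $|k|$ on $B(0,R+2)$, so that $\|u\|\le R'$. Let $L\ge1$ bound $|f|$ where $|x|,|u|,|w|\le R'$, and put $h=\epsilon/L$. Extend $y$ backwards to $[-h,0]$ with $u=0$ and $w=0$. The extension stays within $\epsilon$ of $y(0)$. The whole trajectory is bounded by $R'$, and $y$ is $L$-Lipschitz.

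Split the closed ball of radius $R'$ in $\R^m$ into $N$ \emph{cells} of diameter at most $\epsilon$. Choose one point in each cell, called its seed, and put $Q=3N$.

\emph{Step 1: detours.}
We claim that for each $z\in\R^n$ and $a\in(0,h]$ there are $a'\in(0,a)$ and $r'\in(0,1]$, independent of $y$, with the following property. If $s\in[0,T]$ and $|y(s)-z|\le r'$, then there is a trajectory $(\xi,\tilde u,\tilde w)$ on $[s-a,s-a']$ such that:
\begin{enumerate}
\item[(D1)] $\xi=y$ at both ends, $\|\xi-y\|\le\epsilon$ and $|\tilde w|\le|w|$;
\item[(D2)] $[s-a,s-a')$ splits into finitely many pieces $[t',t'')$, on each of which either $|\tilde u-u|\le\epsilon$, or $|\tilde u-k(\xi(\sigma))|\le2\epsilon$ for a fixed $\sigma\in[s-a,t')$;
\item[(D3)] $|k(\xi(\sigma))-\kappa(z)|\le\epsilon$ for some $\sigma\in[s-a,s-a')$.
\end{enumerate}

Let $\rho_0=\rho(R',\epsilon,a/2)$ and $\eta=\frac15\min\{a,\rho_0/L\}$. For each of the $N$ seeds $v$, Lemma \ref{capture} gives $b_v<\eta$ and $\rho_v>0$. Put
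\[
r'=\min\{\eta,\ \textstyle\min_v\rho_v/3\},\qquad a'=r'/L .
\]
Given $s$, let $v$ be the seed of the cell that contains $k(y(s-a))$. Since $|y(s-a')-z|\le2r'<\rho_v$, Lemma \ref{capture} provides an arc with seed $v$ that ends at $y(s-a')$. Place it on $[t_1,s-a']$, where $t_1=s-a'-b_v>s-a/2$.

On this interval $|y-z|\le3L\eta$ and the arc lies in $B(z,\eta)$. Its distance from $y$ is thus at most $4L\eta<\min\{\epsilon,\rho_0\}$. Assumption \ref{as}, applied to $y$ on $[t_1-a/2,t_1]$, joins $y(t_1-a/2)$ to the initial point of the arc. On $[s-a,t_1-a/2]$ we keep $y$. Since $|v-k(\xi(s-a))|\le\epsilon$, properties (D1)--(D3) follow.

\emph{Step 2: the function $r$.}
For each $z$, put $a_0(z)=h$, and let $a_{j+1}(z)$ be the number $a'$ that corresponds to $z$ and $a_j(z)$, for $0\le j<Q$. Let $r(z)$ be the least of the $Q$ corresponding radii $r'$.

\emph{Step 3: scheduling.}
Split $[0,T)$ into windows $[ih,(i+1)h)\cap[0,T)$. For each window, and each cell that $u$ visits in it, call the first time $s$ of such a visit a \emph{request}. With a request $s$ associate the family
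\[
\big[s-a_j(z(s)),\ s-a_{j+1}(z(s))\big),\qquad 0\le j<Q .
\]
By (\ref{noise}), each of these intervals carries a detour for $z(s)$. A family from window $i$ lies in $[(i-1)h,(i+1)h)$, and each window contains at most $N$ requests. So each family overlaps fewer than $Q$ others.

Choose disjoint intervals by Lemma \ref{schedule}, and replace $y$ by the detour on each of them. By (D1) we obtain a trajectory $(x,u',w')$ on $[-h,T]$ with $\|x-y\|\le\epsilon$ and $|w'|\le|w|$. Extend $x$ as a constant to $[-\delta,-h]$. The stated distance bound holds.

\emph{Step 4: the delay.}
Split $[0,T)$ into finitely many intervals $[t',t'')$ by the ends of the windows, the jumps of $z$, and the ends of all pieces in (D2). Inside a piece of the second kind in (D2), we have $|u'-k(x(\sigma))|\le2\epsilon$ with $t''-h\le\sigma<t'$.

On every other interval $|u'-u|\le\epsilon$. There $u$ is constant and lies in the same cell as $\kappa(z(s))$, for a request $s\le t'$ in the same window. By (D3) there is $\sigma\in[s-h,s)$ with $|u'-k(x(\sigma))|\le3\epsilon$, and $t''-2h\le\sigma<t'$.

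In both cases put $\tau(t)=t-\sigma$ and $d(t)=u'(t)-k(x(\sigma))$ on $[t',t'')$. For $t\ge T$ put $\tau=\delta$, $d=0$ and $w'=0$. Since $2h\le\delta$ and $3\epsilon\le\delta$, $x$ is a $\delta$-solution.
\end{proof}

\begin{rem}\label{smoothdelay}
The delay can be taken smooth. Apply the theorem with $\delta/2$, and refine the partition of Step 4 to contain all nonnegative sampling times $\sigma$. Let $t-\tau(t)$ pass smoothly and monotonically to its new value during a short initial part of each interval. Suppose that the new solution has been constructed up to $t'$ and agrees with $x$ at the partition points. Its input on $[t',t'')$ is then determined and bounded, and differs from $u'$ only on the short part. If that part is short enough, Assumption \ref{as} restores the end point $x(t'')$ with an arbitrarily small further actuator error. Hence Theorems \ref{th:main} and \ref{th:gain} below remain valid if Definition \ref{def:rob} admits only smooth delays.
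\end{rem}

\subsection{Set input-to-state stabilizability by relaxed feedback}
We now pass from the delayed loop to a delay-free system with neither offset nor restriction. Relaxed feedbacks built from partitions of unity go back to Artstein \cite{artstein}. Here no Lyapunov function is available to guide the construction, and Theorem \ref{th:sim} takes its place.

\begin{lemma}\label{relaxed}
Let Assumption \ref{as} hold, let $k$ be delay-robust with gain $\gamma$, and let $\theta>1$. There are $\beta'\in\mathcal{KL}$, a locally finite smooth partition of unity $(\lambda_i)_{i\ge1}$ on $\Omega$, and points $u_i\in U$ with the following properties. First, $u_i\in\overline{k(B(y,2))}$ whenever $\lambda_i(y)>0$. Second, for $W\ge0$ put
\[
F_W(y)=\textstyle\sum_i\lambda_i(y)\co\{f(y,u_i,w):|w|\le W\}.
\]
If $y:[0,T]\to\R^n$ is absolutely continuous and $\dot y\in F_W(y)$ at almost every time at which $y\notin A$, then
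\begin{equation}\label{relaxediss}
|y(t)|_A\le\max\{\beta'(|y(0)|_A,t),\ \theta\gamma(W)\}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: construction.}
Enlarge $\beta$ so that $\beta(s,0)\ge s$. For $j\in\mathbb Z$ put $s_j=\theta^{j/2}$ and $\mu_j=(s_{j+1}-s_j)/2$. Choose $l_j,T_j,b_j>0$ with
\begin{gather*}
\beta(2l_j,0)=s_j,\qquad \beta(2s_{j+2},T_j)\le s_j,\\
b_j=\beta(2s_{j+2},0)+s_{j+2}.
\end{gather*}
Then $l_j\le s_j/2$, and $l_j$ increases with $j$. Let $K_j=\{y:l_j\le|y|_A\le b_j\}$. We have $l_j\to\infty$ as $j\to\infty$, and $b_j\to0$ as $j\to-\infty$. So each compact subset of $\Omega$ meets only finitely many $K_j$.

Let $\delta_j\le\min\{\mu_j,l_j\}$ be given by Definition \ref{def:rob} for the offset $\mu_j$ and the restriction $\Delta_j=\max\{2s_{j+2},\gamma^{-1}(s_j)\}$. Choose $R_j\ge\Delta_j$ with $K_j\subset B(0,R_j-1)$. Let $r_j$ be given by Theorem \ref{th:sim} for $R_j$ and $\delta_j$. The map $\kappa$ is the same for all $j$.

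For $z\in\Omega$, let $r(z)$ be the least of $1$, $|z|_A/2$, and the finitely many $r_j(z)$ for which $K_j$ meets $B(z,|z|_A/2)$. Take a locally finite smooth partition of unity on $\Omega$ such that each $\lambda_i$ is supported in a ball $B(z_i,r(z_i)/3)$. Put $u_i=\kappa(z_i)$. The first property is then clear.

\emph{Step 2: an estimate inside $K_j$.}
Let $y$ be as in the statement, with
\begin{equation}\label{level}
\gamma(W)\le s_j,\qquad |y(0)|_A\le s_{j+2}.
\end{equation}
We claim that, if $y$ stays in $K_j$, then
\begin{equation}\label{shell}
|y(t)|_A\le\max\{\beta(2|y(0)|_A,t),s_j\}+2\mu_j .
\end{equation}
Only finitely many $\lambda_i$ are nonzero somewhere along $y$, and for these $r(z_i)\le r_j(z_i)$. Split $[0,T]$ into intervals on which $y$ varies by less than a third of each such $r(z_i)$. If $\lambda_i(y)>0$ somewhere on one of these intervals, then $|y-z_i|<2r(z_i)/3$ on all of it.

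Apply Proposition \ref{relax} on the successive intervals, with $Z$ the set of pairs $(u_i,w)$ for these indices and $|w|\le W$. This shows that $y$ is a uniform limit of trajectories that start at $y(0)$ and satisfy the hypotheses of Theorem \ref{th:sim} for $R_j$ and $r_j$. Each is shadowed by a $\delta_j$-solution with $\|w'\|\le W$ and
\[
\|x_0\|_A\le|y(0)|_A+\delta_j\le2|y(0)|_A\le\Delta_j .
\]
Now (\ref{iss}) and $\delta_j\le\mu_j$ give (\ref{shell}).

\emph{Step 3: removing the constraint.}
Assume only (\ref{level}). Let $t$ be such that $|y(t)|_A>l_j$ and $|y|_A\le b_j$ on $[0,t]$. If $|y|_A\le l_j$ somewhere on $[0,t]$, apply (\ref{shell}) from the last such time. This gives $|y(t)|_A\le s_j+2\mu_j=s_{j+1}$. Otherwise (\ref{shell}) applies from time $0$. In both cases $|y(t)|_A<b_j$, so the level $b_j$ is never reached. The same two cases now show that, under (\ref{level}),
\begin{equation}\label{descent}
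|y(t)|_A\le s_{j+1}\quad\text{if }t\ge T_j\text{ or }|y(0)|_A\le l_j .
\end{equation}

\emph{Step 4: descent through the levels.}
Let $j_0\le j_1$, let $|y(0)|_A\le l_{j_1}$, and let $W$ be arbitrary. Let $J$ be the least integer with $J\ge j_0$ and $\gamma(W)\le s_J$. Then $s_{J+1}\le\max\{s_{j_0+1},\theta\gamma(W)\}$. If $J\ge j_1$, then (\ref{descent}) gives $|y(t)|_A\le s_{J+1}$ for all $t$. Otherwise apply (\ref{descent}) successively with $j=j_1-1,\dots,J$. In either case
\[
|y(t)|_A\le\max\{s_{j_0+1},\theta\gamma(W)\}\quad\text{for }t\ge\textstyle\sum_{j=j_0}^{j_1-1}T_j .
\]
Above the level $\theta\gamma(W)$, this is uniform global stability (take $j_0=j_1$) and uniform global attractivity (let $j_0\to-\infty$), with bounds independent of $W$. Hence (\ref{relaxediss}) holds for some $\beta'\in\mathcal{KL}$.
\end{proof}

\subsection{Characterization of robustness to small input delays}
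We can now prove the main result.

\begin{theo}\label{th:main}
Under Assumption \ref{as} the following are equivalent.
\begin{enumerate}
\item[(i)] Some feedback is delay-robust, with some gain.
\item[(ii)] There is a smooth ISS-CLF for $A$.
\end{enumerate}
Moreover, even without Assumption \ref{as}, every feedback as in Definition \ref{def:clf} is delay-robust with gain $\alpha_1^{-1}\circ\alpha_2\circ\chi$.
\end{theo}
\begin{proof}
\emph{(i) implies (ii).}
Apply Lemma \ref{relaxed} with $\theta=2$, and put $\chi=4\gamma$. For $y\in\Omega$ let $F(y)=F_W(y)$ with $W=\chi^{-1}(|y|_A)$. This map is continuous on $\Omega$ and bounded on bounded sets. For $y\in A$, let $F(y)$ be a fixed closed ball that contains all values of $F$ on $\{0<|y|_A\le1\}$. Then $F$ is upper semicontinuous on $\R^n$, with nonempty compact convex values.

Let $\dot y\in F(y)$, with $|y|_A\le S$ on $[t_0,t_1]$. Then (\ref{relaxediss}) applies with $W=\chi^{-1}(S)$, and on that interval
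\[
|y(t)|_A\le\max\{\beta'(|y(t_0)|_A,t-t_0),\ S/2\}.
\]
Taking $t_0=0$ and $S=\max_{[0,t_1]}|y|_A$ gives $S\le\beta'(|y(0)|_A,0)$. The same inequality shows that a bound $S$ valid on $[t_0,\infty)$ improves to $S/2$ after a time that depends only on $S$. So $A$ is uniformly globally stable and uniformly globally attractive for $F$.

Let $V$ be given by Proposition \ref{converse}. For $x\in\Omega$ we obtain $\sum_i\lambda_i(x)m_i(x)\le-V(x)$, where
\[
m_i(x)=\max_{\chi(|w|)\le|x|_A}\nabla V(x)f(x,u_i,w).
\]
Put $k^*(x)=u_i$ for the least $i$ with $\lambda_i(x)>0$ and $m_i(x)\le-V(x)$. On $A$, where $V$ and $\nabla V$ vanish, put $k^*=k$. The map $k^*$ is Borel because the $m_i$ are continuous, and it is locally bounded by Lemma \ref{relaxed}. It satisfies (\ref{decrease}) with $\alpha_3=\alpha_1$.

\emph{(ii) implies (i).}
As in \cite{ls}, we use the continuity of $\nabla V$ in place of that of $k$. Put $\alpha=\alpha_3\circ\alpha_2^{-1}$. Given $\mu$ and $\Delta$, let $M=\alpha_2(\max\{\Delta,\chi(\Delta)\})$, and let $\eta\in(0,1/2)$ and $\delta\le1$. Consider a $\delta$-solution with $\|x_0\|_A,\|w\|\le\Delta$, for as long as $V\le M+1$ along it. Its speed is bounded by a constant $L$ independent of $\delta$.

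For $t\ge\delta$, the point $p=x(t-\tau(t))$ is within $L\delta$ of $x(t)$. By uniform continuity, a sufficiently small $\delta$ ensures that $V(x(t))\le V(x(0))+\eta$ on $[0,\delta]$ and that, for almost all $t\ge\delta$,
\begin{gather*}
|V(x(t))-V(p)|\le\eta,\\
\tfrac{d}{dt}V(x(t))\le\nabla V(p)f(p,k(p),w(t))+\alpha(\eta)/2 .
\end{gather*}
Put $Y=V(x)-\eta$ and $c=\alpha_2(\chi(\|w\|))$. If $t\ge\delta$ and $Y\ge c+\eta$, then $V(p)\ge Y$ and (\ref{decrease}) applies at $p$. Hence $\dot Y\le-\alpha(Y)/2$.

In particular $V\le M+2\eta<M+1$, so these estimates hold for all time. The comparison lemma \cite[Lemma 1]{teel} gives $\beta_0\in\mathcal{KL}$, depending only on $\alpha$, with
\[
V(x(t))\le\max\{\beta_0(V(x(0)),(t-1)^+),\ c\}+2\eta .
\]
Since $\alpha_1^{-1}$ is uniformly continuous on bounded sets, (\ref{iss}) follows when $\eta$ is small. The gain is $\alpha_1^{-1}\circ\alpha_2\circ\chi$, and $\beta(s,t)=\alpha_1^{-1}(\beta_0(\alpha_2(s),(t-1)^+))$.
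\end{proof}

For input-affine plants the converse also keeps track of the gain.

\begin{theo}\label{th:gain}
Let Assumption \ref{as} hold, let $f$ be affine in $u$, and let $U$ be convex. If some feedback is delay-robust with gain $\gamma$, then for every $\theta>1$ there is a feedback $\hat k$, of class $C^\infty$ on $\Omega$, with these properties.
\begin{enumerate}
\item For some $\beta'\in\mathcal{KL}$, all solutions of $\dot x=f(x,\hat k(x),w)$ satisfy
\[
|x(t)|_A\le\max\{\beta'(|x(0)|_A,t),\theta\gamma(\|w\|)\}.
\]
\item $\hat k$ is delay-robust with gain $\theta\gamma$.
\end{enumerate}
\end{theo}
\begin{proof}
With the data of Lemma \ref{relaxed}, put $\hat k=\sum_i\lambda_iu_i$ on $\Omega$ and $\hat k=k$ on $A$. Since $f$ is affine in $u$,
\begin{equation}\label{inside}
\co\{f(y,\hat k(y),w):|w|\le W\}\subset F_W(y),\quad y\in\Omega .
\end{equation}
So 1) follows from (\ref{relaxediss}). That estimate imposes no condition on the motion in $A$, so it also covers Filippov and Krasovskii solutions.

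For 2), fix $\mu$ and $\Delta$. Put $\Delta'=\max\{\Delta,\theta\gamma(\Delta)+\mu\}$, and choose $T>0$ with $\beta'(\Delta',T)\le\mu/2$. We claim that, for small $\delta\le T$, every $\delta$-solution for $\hat k$ with $\|x_0\|_A\le\Delta'$ and $\|w\|\le\Delta$ satisfies
\begin{equation}\label{finite}
|x(t)|_A<\max\{\beta'(|x(0)|_A,t),\theta\gamma(\|w\|)\}+\mu/2
\end{equation}
on $[0,3T]$.

Otherwise there are such solutions $x_\nu$, with $\delta_\nu\to0$, that first reach equality in (\ref{finite}) at times $t_\nu\le3T$. On $[0,t_\nu]$ they are uniformly bounded and uniformly Lipschitz. Along a subsequence, $t_\nu\to t^*$, $\|w_\nu\|\to W$, and $x_\nu(\min\{\cdot,t_\nu\})$ converges uniformly to a Lipschitz function $y$. The feedback $\hat k$ is continuous on $\Omega$. So the closure theorem for convex differential inclusions \cite{aubin} and (\ref{inside}) give $\dot y\in F_W(y)$ at almost every time in $[0,t^*]$ at which $y\notin A$. The limiting equality at $t^*$ contradicts (\ref{relaxediss}), and the claim follows.

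On $[T,3T]$, (\ref{finite}) gives $|x|_A\le\theta\gamma(\|w\|)+\mu\le\Delta'$. Applying (\ref{finite}) again from the times $2T,4T,\dots$ extends this bound to $[T,\infty)$. This proves (\ref{iss}) with $\beta'$ and $\theta\gamma$.
\end{proof}

\subsection{Comparative Review}
\begin{itemize}
\item The theorems of \cite{teel,sinha} are sufficient conditions for a given regular feedback. Theorem \ref{th:main} shows that, under varying delays, actuator errors and Assumption \ref{as}, no choice of static feedback can dispense with their smooth Lyapunov function. The sufficiency half is elementary. It needs neither continuity of $k$ nor the vanishing of $f$ on $A$, which is used in the proof of \cite[Theorem 4]{sinha}.
\item The closest earlier result is that of Ledyaev and Sontag \cite{ls}, and we follow them in ending with a converse Lyapunov theorem for a differential inclusion. They obtain the inclusion from the fact that measurement noise generates all Krasovskii solutions of $k$, which goes back to \cite{hermes,hajek}. Delays do not generate all these solutions. Lemma \ref{capture} and Theorem \ref{th:sim} replace that step. When $A=\{0\}$ and $w$ is absent, the two theorems together show that, under Assumption \ref{as}, delay robustness and noise robustness are achievable for the same plants.
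\item The discontinuous feedbacks of \cite{clss,ancona,mrs} exist under asymptotic controllability alone. For a plant that satisfies Assumption \ref{as} and has no smooth ISS-CLF, none of them is delay-robust as a static law. Controllers with a clock or a memory are not covered by this statement. In particular, sampling with a guaranteed minimum period tolerates sufficiently small measurement errors \cite{clocks}.
\end{itemize}

\section{Comparison using Examples}\label{examples}
The first two examples apply Theorem \ref{th:main}. The last two show how delays differ from measurement noise. In all of them $U=\R^m$.

\subsection{Example 1: the nonholonomic integrator}
Let $x=(\zeta,x_3)\in\R^2\times\R$, let $A=\{0\}$, and consider
\[
\dot\zeta=u+w,\qquad \dot x_3=\zeta\wedge(u+w),
\]
where $\zeta\wedge v=\zeta_1v_2-\zeta_2v_1$.

To verify Assumption \ref{as}, first add to $\zeta$ the affine function that matches the new end points. This leaves an error of order $\rho$ in $x_3(a)$. Adding a further loop $e$, with $e(0)=e(a)=0$, changes $x_3(a)$ by
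\[
2\int_0^a e\wedge\dot\zeta\,dt+\int_0^a e\wedge\dot e\,dt .
\]
Fix a small circular loop, depending only on $R,\epsilon,a$, for which the second integral equals $c>0$. One of $\pm e$ produces a change of at least $c$. With the orientation reversed, one of the two signs produces a change of at most $-c$. Scaling these loops gives every value in $[-c,c]$, which removes the error when $\rho$ is small.

This plant has no smooth control Lyapunov function \cite{brockett,artstein,ls}. Since $d$ can be absorbed into $w$, no feedback satisfies Definition \ref{def:rob}, even with $d=0$. Without delay, a discontinuous feedback makes the same plant ISS for sampling solutions \cite{mrs}.

\subsection{Example 2: target sets for a fully actuated plant}
Consider $\dot x=u+w$, the plant used for the Stuart--Landau oscillator in \cite{sinha}. A smooth ISS-CLF has no critical point in $\Omega$. If $A\subset\R^2$ is a circle, with or without its center, then any $V$ satisfying (\ref{sandwich}) has a positive maximum in the disc. So no feedback is delay-robust for these sets. (The function used in \cite{sinha} is positive at the center, and does not satisfy (\ref{sandwich}) for the circle together with its center.)

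The criterion also detects how $A$ is embedded. Let $n=3$. The gradient flow of a smooth ISS-CLF pushes every loop in $\Omega$ outside a ball that contains $A$, so $\Omega$ must be simply connected (compare \cite{wilson}). The complement of the Fox--Artin arc \cite[Example 1.1]{foxartin} is not simply connected. This set therefore admits no delay-robust feedback, although it is homeomorphic to a segment and the plant is fully actuated.

\subsection{Example 3: neither effect suffices alone}
Take $\dot x=u+w$ in $\R^2$ and $A=\{a,-a\}$, with $a=(2,1)$. There is no smooth ISS-CLF, because its descending gradient flow would split the plane into two nonempty open basins. So no feedback is delay-robust.

\emph{Disturbances without delay.} Let $k(x)=\pi(x)-x$, where $\pi(x)$ is a nearest point of $A$. Every Carath\'eodory solution satisfies $\frac{d}{dt}|x|_A\le-|x|_A+|d+w|$ almost everywhere, which is an ISS estimate.

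\emph{Delays without disturbances.} Let $d=w=0$ and
\[
k(x)=\begin{cases}
\sat(a-x),& x_1\ge1,\\
\sat(-a-x),& x_1\le-1,\\
(1,0),& |x_1|<1,\ x_2>0,\\
(-1,0),& |x_1|<1,\ x_2\le0,
\end{cases}
\]
where $\sat$ clips each component to $[-1,1]$. Let $\delta\le1/8$. For $t\ge\delta$, each component of the delayed state is within $\delta$ of that of $x(t)$. From time $2\delta$ on there are three regimes. Each is described on one side, and the other side is handled by reversing signs.

Suppose that $|x_1|\le1/2$ at some time. Then $x_2$ has been constant for the preceding time $\delta$, say $x_2>0$. From then on the history stays in $\{x_1>-1,\ x_2>0\}$, and $\dot x_1\ge1/4$ until $x_1=3/2$.

While $1/2<x_1<3/2$, the coordinate $x_2$ is nondecreasing whenever $x_2\le1/2$. So the times with $x_2\le0$ form an initial interval. On it, apart from a first time $\delta$, the velocity is $(-1,0)$ or has second component $1$. Hence $2x_2-x_1$, which is negative, grows at rate at least $1$. From a time $\delta$ after this interval ends, $\dot x_1\ge1/4$. The strip is therefore left within a time bounded in terms of $|x(0)|$.

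Once $x_1\ge3/2$, this inequality persists. Each $|x_i-a_i|-\delta$ then decreases at rate at least $\sat(|x_i-a_i|-\delta)$ while it is positive. Solutions that start within $1/4$ of $A$ are in this regime, or its mirror image, from time $2\delta$ on.

Together these facts give (\ref{iss}) for $d=w=0$, with $\beta$ independent of $\delta$ and an offset of order $\delta$. So the disturbances cannot be dropped from Theorem \ref{th:main}.

\subsection{Example 4: delays miss some Krasovskii solutions}
Take $\dot x=u$ in $\R^3$. Let $k=e_1$ off the $x_3$-axis. On the axis, let $k=e_3+e_2$ where $x_3$ is rational and $k=e_3-e_2$ elsewhere. The unit-speed path from $-e_1$ to the origin and then up the axis is a Krasovskii solution.

Now consider a $\delta$-solution, $\delta<1/2$, whose initial history avoids the axis. When it first meets the axis, it picks up only one value $e_3\pm e_2$. By the method of steps, it afterwards uses only this value and $e_1$, and $x_1\pm x_2$ increases at rate at least $1-2\delta$. It never returns to the axis. The Krasovskii solution is therefore not a limit of $\delta$-solutions as $\delta\to0$, although Assumption \ref{as} holds.

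\section{Conclusion}\label{conclusion}
For plants with the steering property, a compact set can be made semiglobally practically ISS by static feedback, under small varying input delays and small actuator errors, exactly when it has a smooth ISS-CLF. For input-affine plants with a convex input set, the feedback can be taken smooth outside the target set, with almost the same gain. The delays in the necessity proof can be taken smooth, but they vary quickly and may reorder samples. We have not determined whether the smooth ISS-CLF remains necessary when only constant or order-preserving delays are allowed, or how far Assumption \ref{as} can be weakened.

\end{document}
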